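# Asymptotic normality of a weighted estimator of kernel-based conditional mean dependence without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent data, a fixed sequence of weights makes the naive estimator of the kernel-based conditional mean dependence measure asymptotically normal. We ask whether fixed weights can also take the place of mixing conditions. We prove that almost every sequence of signs gives a central limit theorem simultaneously for all stationary ergodic sequences whose periodograms satisfy an $L\log L$ condition. This class contains deterministic sequences, and sequences for which the ordinary central limit theorem is false. A test of conditional mean independence with normal critical values follows. The power of the logarithm cannot be lowered, the theorem fails for some ergodic white noise, and no weights at all work for every weakly mixing sequence.

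**AMS subject classifications:** 60F05, 62E20, 37A50, 46E22.

**Key words:** Asymptotic normality; Kernel-based conditional mean dependence; Periodogram; Entropy; Wiener–Wintner theorem.

## 1 Introduction

The kernel-based conditional mean dependence measure (KCMD) was defined in Lai et al. (2021) in order to test whether a predictor affects the mean of a response. Its usual estimators have a null limit depending on infinitely many unknown eigenvalues. Following Ahmad (1993) and Makigusa and Naito (2020), Manfoumbi Djonguet and Nkiet (2022) inserted fixed weights into the naive estimator and obtained a normal limit for independent observations. Functional data, however, are often recorded in sequence. That case was treated in Diz-Castro et al. (2026) by a wild bootstrap, under near epoch dependence on a $\beta$-mixing process with summability conditions on the rates. Such conditions serve to provide a central limit theorem for unweighted sums. The weighted estimator needs one only for weighted sums, and the weights are ours to choose. This raises the following question: can they be chosen once and for all so that no mixing condition is needed, even when the law of the data depends on them?

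For the law of large numbers, weights that serve all processes at once are supplied by the theorem of Wiener and Wintner (1941) and the return times theorem of Bourgain et al. (1989). For the central limit theorem, the closest result we know is due to Peligrad and Wu (2010), who treat the weights $e^{ik\theta}$ for almost every $\theta$. They need only second moments, but the process must be regular, and both the exceptional frequencies and the limiting variance depend on its dependence structure. Here we obtain one set of weight sequences, of full measure, that works for all ergodic processes in a class defined by a moment condition on the periodogram. The limiting variance is the marginal variance. We also show in three ways how little the condition can be weakened.

The proof splits a process into an innovation part and a part of zero entropy. The first is handled by martingale approximation, as in Gordin (1969) and Peligrad and Wu (2010). The second has few typical trajectories, and a random sequence behaves well against all of them at once. At the level of the law of large numbers, this last idea goes back to Furstenberg (1967) and Weiss (1971). Section 2 fixes the setting, Section 3 states the results, and Section 4 contains the proofs.

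## 2 KCMD and stationary sequences

Let $(X_k,Y_k)_{k\in\mathbb Z}$ be a strictly stationary ergodic sequence in a product $\mathcal X\times\mathcal Y$ of separable Hilbert spaces, with $\mathbb E\|Y_1\|^2<\infty$. Let $K$ be a measurable kernel on $\mathcal X$, with separable reproducing kernel Hilbert space, such that

$(\mathscr C_1)$: $K$ is bounded.

Put $\zeta_k=Y_k\otimes K(X_k,\cdot)$, $\eta=\mathbb E\zeta_1$, $\mu=\mathbb EY_1$, $m_X=\mathbb EK(X_1,\cdot)$ and $\nu=\mu\otimes m_X$. Operators carry the Hilbert–Schmidt norm. Then $\mathrm{KCMD}=\|\eta-\nu\|^2$ vanishes under $\mathscr H_0:\mathbb E(Y_1|X_1)=\mu$, and only then if $K$ is characteristic.

Let bars denote sample means and put $\widehat\nu=\overline Y\otimes\overline K$. The naive and weighted estimators of Manfoumbi Djonguet and Nkiet (2022) can be written
$$\widehat{\mathrm{KCMD}}_n=\|\overline\zeta-\widehat\nu\|^2,\qquad \widehat K_{n,\gamma}=\widehat{\mathrm{KCMD}}_n-\frac2n\sum_{k=1}^n(w_{k,n}-1)\langle\zeta_k,\widehat\nu\rangle. \tag{1}$$
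Their positive weights satisfy:

$(\mathscr C_2)$: $\sum_{k\le n}(w_{k,n}-1)=O(1)$;

$(\mathscr C_3)$: the weights are bounded;

$(\mathscr C_4)$: $n^{-1}\sum_{k\le n}w_{k,n}^2\to1+\kappa$, with $\kappa>0$.

Their test rejects $\mathscr H_0$ when $T_n>\Phi^{-1}(1-\alpha)$, where
$$T_n=\frac{\sqrt n\,\widehat K_{n,\gamma}}{2\sqrt\kappa\,\widehat\alpha},\qquad \widehat\alpha^2=\frac1n\sum_{k=1}^n\langle\zeta_k-\overline\zeta,\overline\zeta\rangle^2 .$$
Ahmad's weights $1+(-1)^k\gamma$ do not withstand even mild dependence. For an autoregression $V$ of order one with coefficient $\phi$, the variance of $n^{-1/2}\sum_{k\le n}(-1)^kV_k$ tends to $\frac{1-\phi}{1+\phi}Var(V_1)$.

Unmarked integrals below are over $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Lebesgue measure normalized to have mass one. For a centered square integrable stationary sequence $V$ in a Hilbert space, the periodogram is
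$$I_n(\theta)=\frac1n\Big\|\sum_{k=1}^nV_ke^{ik\theta}\Big\|^2 .$$
With $\psi(t)=t\log(e+t)$, we consider the condition

$(\mathscr C_5)$: $\displaystyle\lim_{R\to\infty}\sup_n\mathbb E\int\psi(I_n)\mathbf 1_{\{I_n>R\}}=0$.

It holds if $\sup_n\mathbb E\int I_n\log^\beta(e+I_n)<\infty$ for some $\beta>1$, and in particular if
$$\sup_n\mathbb E\int I_n^2<\infty. \tag{2}$$

Condition (2) involves only moments of order four. It holds for real sequences with absolutely summable covariances and fourth cumulants. It also holds for every 4-wise independent sequence with finite fourth moments. Such an ergodic sequence may violate the central limit theorem (Bradley, 2010) or have zero entropy (Flaminio, 1993).

An explicit example is $V_k=\cos2\pi(\sqrt2\,k^2+kU_1+U_0)$, with $U_0,U_1$ independent and uniform on $[0,1]$. This ergodic sequence is determined by two numbers. By Hardy and Littlewood (1914), its periodograms are uniformly bounded. So (2) holds, while $n^{-1/2}\sum_{k\le n}V_k$ is bounded, has variance $1/2$, and has no normal limit.

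## 3 Choice of the weights and asymptotic normality

For a sequence of signs $\varepsilon=(\varepsilon_k)_{k\ge1}$, put
$$S_n(V)=\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_kV_k .$$
Measure on sign sequences refers to fair coin tossing. In all statements $\varepsilon$ is fixed and only the data are random.

**Theorem 1.** *There is a set $\mathscr E$ of sign sequences, of measure one, with the following property. For every $\varepsilon\in\mathscr E$ and every real centered stationary ergodic sequence $V$ satisfying $(\mathscr C_5)$,*
$$S_n(V)\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,\mathbb EV_1^2).$$

The order of the quantifiers is the point. If one averages over the signs, the conclusion is just Lindeberg's theorem. Here the signs may be published first, and the process may then be built from them.

For $\varepsilon\in\mathscr E$ and $\gamma\in]0,1[$, take
$$w_{k,n}=1+\frac\gamma2\Big(\varepsilon_k-\frac1n\sum_{j=1}^n\varepsilon_j\Big). \tag{3}$$
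These weights are positive and satisfy $(\mathscr C_2)$ to $(\mathscr C_4)$ with $\kappa=\gamma^2/4$.

**Theorem 2.** *Use the weights (3). Assume $(\mathscr C_1)$ and that $(\zeta_k-\eta)$ satisfies $(\mathscr C_5)$. Put $s^2=Var\langle\zeta_1,\nu\rangle$.*

*(i) Whether or not $\mathscr H_0$ holds, $\sqrt n\big(\widehat K_{n,\gamma}-\widehat{\mathrm{KCMD}}_n\big)\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,\gamma^2s^2)$.*

*(ii) Under $\mathscr H_0$, if $s>0$, then $T_n\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1)$ if and only if $\sqrt n\,\widehat{\mathrm{KCMD}}_n=o_p(1)$. This is the case when $(\zeta_k-\eta)$, $(Y_k-\mu)$ and $(K(X_k,\cdot)-m_X)$ satisfy (2).*

*(iii) If $\mathrm{KCMD}>0$, then $T_n\to+\infty$ in probability.*

The test is thus carried out exactly as for independent data, with no block length, long-run variance estimator or resampling. The restriction $s>0$ is already needed in the independent case, and it excludes $\mu=0$.

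The next theorem shows that $(\mathscr C_5)$ has the right logarithm, and that a bounded spectral density is no substitute for it.

**Theorem 3.** *For almost every $\varepsilon$ there exist:*

*(i) a centered stationary ergodic Gaussian sequence $V$ with $\sup_n\mathbb E\int I_n\log^\beta(e+I_n)<\infty$ for all $\beta<1$, such that $S_n(V)$ is not tight;*

*(ii) a centered stationary ergodic sequence $V$ of uncorrelated variables, with unit variance and all moments finite, such that $S_n(V)$ has no normal limit.*

Finally, some condition beyond ergodicity is needed however the weights are chosen.

**Theorem 4.** *For any weights satisfying $(\mathscr C_2)$ and $(\mathscr C_4)$, there is a centered weakly mixing stationary sequence $V$, with all moments finite, such that $n^{-1/2}\sum_{k\le n}(w_{k,n}-1)V_k$ does not converge in distribution to $\mathcal N(0,\kappa\,\mathbb EV_1^2)$.*

**Remark 1.** Theorems 3(ii) and 4 give counterexamples for the test itself. Take $X_k=x_0$ with $K(x_0,x_0)>0$, and $Y_k=(1+V_k)y_0$ with $y_0\ne0$. Then $\mathscr H_0$ holds, $s>0$ and $\widehat{\mathrm{KCMD}}_n=0$. By (1),
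$$T_n=-\frac{1+o_p(1)}{(\kappa\,\mathbb EV_1^2)^{1/2}}\Big(\frac1{\sqrt n}\sum_{k=1}^n(w_{k,n}-1)V_k+o(1)\Big).$$
For a white noise, the centering in (3) changes this sum by $o_p(1)$.

**Remark 2.** We do not exhibit an explicit element of $\mathscr E$, and we claim no uniformity in the law of the data. The weights add a noise of order $n^{-1/2}$ to the estimator, so the gain over the bootstrap is in validity and not in power. We leave open whether some other weights work for all ergodic white noises.

## 4 Proofs

We use three published results. Write $A_n^u(\theta)=n^{-1/2}\sum_{k\le n}u_ke^{ik\theta}$ for $u\in\mathbb R^n$, and $A_n$ when $u=(\varepsilon_1,\dots,\varepsilon_n)$. The Euclidean norm is $|u|$.

**(T)** (Talagrand, 1988.) If $F$ is convex and $L$-Lipschitz on $[-1,1]^n$, then for independent signs $P(|F-\mathbb EF|>t)\le Ce^{-ct^2/L^2}$, with absolute constants $C,c>0$.

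**(SZ)** (Salem and Zygmund, 1954.) For almost every $\varepsilon$, $\|A_n\|_\infty/\sqrt{\log n}$ eventually stays between two positive constants.

**(RS)** (Rokhlin and Sinai, 1961; Rokhlin, 1967.) Let $T$ be an invertible measure preserving map of a standard probability space, and let $\Pi$ be its largest invariant $\sigma$-field of zero entropy. There is an increasing filtration $\mathscr F_k=T^{-k}\mathscr F_0$ which generates the whole $\sigma$-field and has intersection $\Pi$, up to null sets.

The function $\psi$ is convex and increasing, with $\psi(t)\ge t$ and $\psi(2t)\le4\psi(t)$. Hence
$$\psi(2s+2t)\le8\psi(s)+8\psi(t). \tag{4}$$
The Fejér kernel is denoted by $F_n$.

### 4.1 Proof of Theorem 1

Steps 1 to 3 establish properties of almost every $\varepsilon$, and $\mathscr E$ is the set where they and (SZ) hold. No process enters its definition.

**Step 1: exponential integrability.** For $q\ge2$, interpolation between $\|A_n^u\|_2=n^{-1/2}|u|$ and $\|A^u_n\|_\infty\le|u|$ shows that the convex function $u\mapsto\|A_n^u\|_q$ is $n^{-1/q}$-Lipschitz. Its mean over signs is at most $C\sqrt q$, by Khintchine's inequality. Since $qn^{2/q}\ge q+2\log n$, (T) gives
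$$P\big(\|A_n\|_q>(C+t)\sqrt q\big)\le Ce^{-ct^2(q+2\log n)} .$$
For large $t$ this is summable over the integers $n\ge1$ and $q\ge2$. So $\sup_{n,q}\|A_n\|_q/\sqrt q<\infty$ almost surely. Expanding the exponential, we find $c_\varepsilon\in]0,1]$ such that $\int\exp(c_\varepsilon|A_n|^2)\le2$ for all $n$.

Let $h\ge0$ be a random function on $\mathbb T$ and let $\delta\in]0,1]$. The inequality $st\le e^s+t\log^+t$, with $s=c_\varepsilon|A_n|^2$ and $t=h/\delta$, gives
$$c_\varepsilon\,\mathbb E\int|A_n|^2h\le2\delta+\big(1+\log(1/\delta)\big)\,\mathbb E\int\psi(h).$$
Choosing $\delta=\min(1,\mathbb E\int\psi(h))$, we obtain for every $n$
$$\mathbb E\int|A_n|^2h\le c_\varepsilon^{-1}\,\omega\Big(\mathbb E\int\psi(h)\Big),\qquad\omega(t)=t\big(3+\log^+(1/t)\big). \tag{5}$$
The function $\omega$ is increasing and tends to $0$ at $0$.

**Step 2: products of signs.** For fixed $j\ge1$, the products $\varepsilon_k\varepsilon_{k+j}$ are independent signs. By (SZ), almost surely,
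$$\sup_\theta\Big|\frac1n\sum_{k=1}^n\varepsilon_k\varepsilon_{k+j}e^{ik\theta}\Big|\to0\qquad\text{for all }j\ge1. \tag{6}$$

**Step 3: sequences of low complexity.** Fix a rational $\lambda\ne0$. For $u\in\mathbb R^n$ and $\varphi\in L^2(\mathbb T)$ with real Fourier coefficients, put
$$L_t(u,\varphi)=\sqrt n\int A_n^u(\theta)\varphi(\theta)e^{it\theta}d\theta\in\mathbb R,\qquad\Lambda_n(u,\varphi)=\frac1n\sum_{t=0}^{n-1}e^{i\lambda L_t(u,\varphi)} .$$
Let $\overline\Lambda_n(\varphi)$ be the mean of $\Lambda_n(u,\varphi)$ over $u\in\{-1,1\}^n$. For $x\in\mathbb R^{2n}$, put $\widehat x(\theta)=n^{-1/2}\sum_{j\le2n}x_je^{-ij\theta}$. Then
$$L_t(u,\widehat x)=n^{-1/2}\sum_{k=1}^nu_kx_{k+t}\qquad(0\le t<n). \tag{7}$$
By Bessel's inequality, $n^{-1}\sum_tL_t(u,\varphi)^2\le\int|A_n^u\varphi|^2$. Since $|A^u_n(\theta)|^2$ has mean one over signs, it follows that
$$\begin{aligned}|\Lambda_n(u,\varphi)-\Lambda_n(u,\varphi')|^2&\le\lambda^2\int|A_n^u|^2|\varphi-\varphi'|^2,\\ |\overline\Lambda_n(\varphi)-\overline\Lambda_n(\varphi')|^2&\le\lambda^2\int|\varphi-\varphi'|^2.\end{aligned} \tag{8}$$

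Suppose now that $|\varphi|\le R$. Then $n^{-1}\sum_tL_t(v,\varphi)^2\le R^2|v|^2/n$ for all $v$. So $\mathrm{Re}\,\Lambda_n(\cdot,\varphi)$ has gradient of norm at most $|\lambda|R/\sqrt n$ and Hessian of norm at most $\lambda^2R^2/n$. Therefore
$$u\mapsto\mathrm{Re}\,\Lambda_n(u,\varphi)+\frac{\lambda^2R^2}{2n}|u|^2$$
is convex and $(|\lambda|R+\lambda^2R^2)/\sqrt n$-Lipschitz on $[-1,1]^n$. The added term is constant on $\{-1,1\}^n$. The imaginary part is treated in the same way. By (T), for each $\delta>0$ there is $b=b(\lambda,R,\delta)>0$ such that
$$P\big(|\Lambda_n(\varepsilon,\varphi)-\overline\Lambda_n(\varphi)|>\delta\big)\le Ce^{-bn} \tag{9}$$
for all $n$ and all such $\varphi$.

Call a nonempty finite set $D\subset\mathbb Q^\ell$ a *dictionary* of rate $\ell^{-1}\log\#D$. Let $W_n(D)\subset\mathbb R^{2n}$ consist of the initial segments of concatenations of words from $D$. If the rate is at most $b/4$, then $\#W_n(D)\le\#D\cdot e^{bn/2}$.

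Let $\tau_R$ be the projection of $\mathbb C$ onto the disc of radius $R$. It is 1-Lipschitz and commutes with conjugation, so $\tau_R\widehat y$ has real Fourier coefficients. There are only countably many dictionaries. By (9) and the Borel–Cantelli lemma, almost every $\varepsilon$ has the following property. For all rational $\lambda\ne0$, $R>0$, $\delta>0$, and every $D$ of rate at most $b(\lambda,R,\delta)/4$,
$$\max_{y\in W_n(D)}\big|\Lambda_n(\varepsilon,\tau_R\widehat y)-\overline\Lambda_n(\tau_R\widehat y)\big|\le\delta\qquad\text{for all large }n. \tag{10}$$

**Step 4: splitting the process.** Fix $\varepsilon\in\mathscr E$ and a sequence $V$ as in the theorem. Realize it as $V_k=f\circ T^k$, where $T$ is the shift on $\mathbb R^{\mathbb Z}$, and write $S_nf$ for $S_n(V)$.

If $\sigma$ is the spectral measure, then $\mathbb EI_n=F_n*\sigma$. By Jensen's inequality and $(\mathscr C_5)$, $\int\psi(F_n*\sigma)$ is bounded. These Fejér means are thus uniformly integrable, so $\sigma$ has a density $g$. Fatou's lemma gives
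$$\int\psi(g)<\infty. \tag{11}$$
The same argument applies to Hilbert-valued sequences, with $\sigma$ the trace spectral measure. By (5), $\mathbb E(S_nf)^2=\int|A_n|^2g$ is bounded. It therefore suffices to prove convergence of the characteristic functions at rational $\lambda$.

With the notation of (RS), put $f''=\mathbb E(f|\Pi)$ and $f'=f-f''$. Their orbits under $T$ are orthogonal, so $f'$ has a spectral density $g'\le g$. If $I_n''$ is the periodogram of $(f''\circ T^k)$, then $\psi(I''_n)\le\mathbb E(\psi(I_n)|\Pi)$. Conditional expectation preserves uniform integrability, so $(f''\circ T^k)$ satisfies $(\mathscr C_5)$.

We shall prove that
$$\mathbb E\big(e^{i\lambda S_nf'}\big|\Pi\big)\to e^{-\lambda^2\|f'\|_2^2/2}\quad\text{in }L^1, \tag{12}$$
$$\mathbb E\,e^{i\lambda S_nf''}\to e^{-\lambda^2\|f''\|_2^2/2}. \tag{13}$$
Since $S_nf''$ is $\Pi$-measurable, these two statements imply the theorem.

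**Step 5: proof of (12).** Let $H=L^2(\mathscr F_0)\ominus L^2(\mathscr F_{-1})$. By (RS), $f'=\sum_{j\in\mathbb Z}d_j\circ T^j$ with $d_j\in H$. The function $G(\theta)=\sum_jd_je^{ij\theta}$, with values in the complexification of $H$, satisfies $\|G\|^2=g'$.

Its Fejér means $G_m=F_m*G$ correspond to finite sums $f_m'$, and $f'-f'_m$ has spectral density $\|G-G_m\|^2$. By (4) and Jensen's inequality,
$$\psi(\|G-G_m\|^2)\le8\psi(g')+8F_m*\psi(g').$$
The right side is uniformly integrable by (11), and $G_m\to G$ in $L^2$. Hence $\int\psi(\|G-G_m\|^2)\to0$, and (5) gives $\sup_n\|S_n(f'-f_m')\|_2\to0$. We may thus assume that $d_j=0$ for $|j|>m$.

Then $S_nf'=\sum_lD_{l,n}$, where
$$D_{l,n}=n^{-1/2}\sum_{|j|\le m}\varepsilon_{l-j}\mathbf 1_{\{1\le l-j\le n\}}\,d_j\circ T^l$$
are martingale differences for $(\mathscr F_l)$. Stationarity and square integrability give $\mathbb E\max_lD_{l,n}^2\to0$.

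Now expand $\sum_lD_{l,n}^2$. The diagonal terms converge to $\sum_j\|d_j\|_2^2=\|f'\|_2^2$ by the ergodic theorem. Up to a shift and finitely many summands, each other term has the form $n^{-1}\sum_k\varepsilon_k\varepsilon_{k+j}\,h\circ T^k$, with $j\ge1$ and $h\in L^1$. This tends to zero in $L^1$: for $h\in L^2$ by (6) and the spectral theorem, and then for $h\in L^1$ by density.

Let $B_n\in\Pi$ have probabilities bounded away from zero. Under $P(\cdot|B_n)$ the $D_{l,n}$ remain martingale differences, $\max_l|D_{l,n}|$ still tends to zero in $L^2$, and $\sum_lD_{l,n}^2$ still tends to $\|f'\|_2^2$ in probability. These are the hypotheses of the martingale central limit theorem of McLeish (1974). Arguing along subsequences, we get
$$\mathbb E\Big[\mathbf 1_{B_n}\big(e^{i\lambda S_nf'}-e^{-\lambda^2\|f'\|_2^2/2}\big)\Big]\to0$$
for every sequence $B_n\in\Pi$. This is equivalent to (12).

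**Step 6: proof of (13).** Put $x=(f''\circ T^j)_{1\le j\le2n}$. By (7) and stationarity, $\mathbb Ee^{i\lambda S_nf''}=\mathbb E\Lambda_n(\varepsilon,\widehat x)$. Moreover,
$$\mathbb E\overline\Lambda_n(\widehat x)=\mathbb E\prod_{k=1}^n\cos\Big(\frac{\lambda f''\circ T^k}{\sqrt n}\Big)\to e^{-\lambda^2\|f''\|_2^2/2},$$
by the ergodic theorem and because $\max_{k\le n}|f''\circ T^k|=o(\sqrt n)$ almost surely. It remains to compare the two expectations.

We first claim that, for all $r,\rho>0$, there are a dictionary $D$ of rate at most $r$ and random vectors $y\in W_n(D)$ such that $\mathbb E|x-y|^2\le\rho n$ for all $n$. Choose a $\Pi$-measurable function $h$, taking finitely many rational values, with $\|f''-h\|_2^2\le\rho/8$. The entropy $H_\ell$ of the word $(h\circ T,\dots,h\circ T^\ell)$ is $o(\ell)$. Let $D$ be the set of its values that have probability at least $e^{-r\ell}$. Then $\#D\le e^{r\ell}$, and by Markov's inequality the word falls outside $D$ with probability at most $H_\ell/(r\ell)$.

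Cut $(h\circ T^j)_{j\ge1}$ into words of length $\ell$, replace those outside $D$ by a fixed word of $D$, and let $y$ be the first $2n$ terms. Then
$$\mathbb E|x-y|^2\le4n\Big(\frac\rho8+4\|h\|_\infty^2\frac{H_\ell}{r\ell}\Big),$$
which proves the claim for large $\ell$.

Next, we have
$$|\widehat x-\tau_R\widehat y|^2\le2|\widehat x|^2\mathbf 1_{\{|\widehat x|>R\}}+2\min\big(4R^2,|\widehat x-\widehat y|^2\big).$$
By (4) and Parseval's identity,
$$\mathbb E\int\psi\big(|\widehat x-\tau_R\widehat y|^2\big)\le8\,\mathbb E\int\psi(|\widehat x|^2)\mathbf 1_{\{|\widehat x|>R\}}+8\rho\log(e+4R^2). \tag{14}$$

Fix a rational $\delta>0$. Since $|\widehat x|^2=2I''_{2n}$, condition $(\mathscr C_5)$ allows us to choose first $R$ and then $\rho$ so that (14) is at most $\delta$ for all $n$. Then take $D$ from the claim with $r=b(\lambda,R,\delta)/4$. Combining (5), (8) and (10), we obtain
$$\limsup_n\big|\mathbb E\Lambda_n(\varepsilon,\widehat x)-\mathbb E\overline\Lambda_n(\widehat x)\big|\le\delta+|\lambda|\big(c_\varepsilon^{-1}\omega(\delta)\big)^{1/2}+|\lambda|\delta^{1/2}.$$
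Letting $\delta\to0$ proves (13). $\square$

### 4.2 Proof of Theorem 2

For a centered stationary sequence $V$ with trace spectral density $g$, and any $M>0$,
$$\mathbb E\|\overline V\|^2=\int\Big|\frac1n\sum_{k=1}^ne^{ik\theta}\Big|^2g\le\frac Mn+\int g\mathbf 1_{\{g>M\}}. \tag{15}$$
Under (11), the choice $M=\sqrt n$ shows that this is $o(1/\log n)$. Under (2) we have $g\in L^2$, and the choice $M=\delta\sqrt n$, with $\delta$ arbitrarily small, shows that it is $o(n^{-1/2})$.

By (1) and (3),
$$\sqrt n\big(\widehat K_{n,\gamma}-\widehat{\mathrm{KCMD}}_n\big)=-\gamma\big\langle S_n(\zeta-\eta)-A_n(0)(\overline\zeta-\eta),\ \widehat\nu\big\rangle .$$
The term $A_n(0)(\overline\zeta-\eta)$ is $o_p(1)$, by (SZ) and (15). By (5) and (11), $\mathbb E\|S_n(\zeta-\eta)\|^2$ is bounded. The ergodic theorem gives $\widehat\nu\to\nu$. So the expression equals $-\gamma S_n(V)+o_p(1)$, where $V_k=\langle\zeta_k-\eta,\nu\rangle$. This sequence is ergodic and inherits $(\mathscr C_5)$, and Theorem 1 gives (i).

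The sample standard deviation of the $\langle\zeta_k,\eta\rangle$ differs from $\widehat\alpha$ by at most $\|\overline\zeta-\eta\|(n^{-1}\sum_k\|\zeta_k\|^2)^{1/2}$. Hence $\widehat\alpha^2\to Var\langle\zeta_1,\eta\rangle$ almost surely. Since also $\widehat{\mathrm{KCMD}}_n\to\mathrm{KCMD}$, assertion (iii) follows from (i).

Under $\mathscr H_0$ we have $\eta=\nu$, so $\widehat\alpha\to s$. Thus $T_n=N_n+R_n$, where $N_n\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1)$ and $R_n=\sqrt n\,\widehat{\mathrm{KCMD}}_n/(\gamma\widehat\alpha)\ge0$. If $R_n=o_p(1)$, then $T_n$ has the same limit as $N_n$. Conversely, if it does, the nonnegative variable $\arctan(N_n+R_n)-\arctan N_n$ has mean tending to zero. As $N_n$ is tight, this forces $R_n=o_p(1)$.

Finally, under $\mathscr H_0$,
$$\overline\zeta-\widehat\nu=(\overline\zeta-\eta)-(\overline Y-\mu)\otimes\overline K-\mu\otimes(\overline K-m_X).$$
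When the three sequences satisfy (2), this is $o_p(n^{-1/4})$ by (15). This completes the proof of (ii). $\square$

### 4.3 Proof of Theorem 3

**(i)** Put $n_k=2^{2^k}$. By (SZ) and Bernstein's inequality $\|A_n'\|_\infty\le n\|A_n\|_\infty$, there is $c>0$ such that, for $k\ge k_0$, we have $|A_{n_k}|^2\ge c2^k$ on an arc of length $1/n_k$ and on its reflection. Let $g_k\le2\pi n_k$ be an even probability density carried by these two arcs.

Let $V$ be the centered Gaussian sequence with spectral density $g=\sum_{k\ge k_0}k2^{-k}g_k$. It is ergodic and $Var\,S_{n_k}(V)\ge ck$, so $S_n(V)$ is not tight.

For $0<\beta<1$, the function $\psi_\beta(t)=t\log^\beta(e+t)$ is convex. Therefore
$$\int\psi_\beta(g)\le\sum_k2^{-k}\int\psi_\beta(kg_k)\le C\sum_kk2^{-(1-\beta)k}<\infty .$$
Since $V$ is Gaussian, $I_n(\theta)=vQ$, with $v=F_n*g(\theta)$, $\mathbb EQ=1$ and $\mathbb EQ^2\le3$. We have $\psi_\beta(vQ)\le\psi_\beta(v)Q(1+Q)$. Hence $\mathbb E\int\psi_\beta(I_n)\le4\int\psi_\beta(g)$ for all $n$.

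**(ii)** We use a category argument, a method applied to the ordinary central limit theorem in Volný (1990). Let $\mathscr M$ be the set of laws of complex stationary sequences $U$ such that $|U_0|\le2$, the law is invariant under multiplication by constants of modulus one, and the spectral measure is at most Lebesgue measure. It is compact for the weak topology, which we metrize by a Kantorovich distance, so that balls are convex.

The ergodic laws form a $G_\delta$ subset of $\mathscr M$, and they are dense. Indeed, concatenating independent blocks of length $\ell$ with a uniform offset gives an ergodic law, whose spectral measure is a Fejér mean of the original one.

Let $\mathscr G_m$ be the open set of laws in $\mathscr M$ such that, for some $n\ge m$,
$$\sup_{|\lambda|\le m}\Big|\mathbb Ee^{i\lambda\,\mathrm{Re}\,S_n(U)}-\mathbb Ee^{-\lambda^2|U_0|^2/4}\Big|<\frac1m. \tag{16}$$
We show that, for almost every $\varepsilon$, each $\mathscr G_m$ is dense. Fix a law $Q\in\mathscr M$ and a radius $2d$.

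*Approximation by finitely many frequencies.* Choose a rational $s\in]0,1[$ and $\delta>0$ so small that, with $\rho=(1+6\delta)^{-1/2}$, multiplying $U_k$ by $\rho e^{ikx}$ moves any law by less than $d$ whenever $|x|\le s$.

Draw $U_1,\dots,U_\ell$ from $Q$ and form the step function taking these values on $\ell$ consecutive equal arcs of $\mathbb T$. Let $F(t)=\sum_{|r|\le R}c_re^{irt}$ be a Fejér mean of it, so that $|F|\le2$. With $t$ independent and uniform, put
$$U_k^{x,y}=e^{ikx}F(t+ky).$$
This sequence is stationary and invariant in law under constant phases. Its spectral measure has mass $\mathbb E|c_r|^2$ at $x+ry$.

Letting $\ell\to\infty$, then $R\to\infty$, then $y\to2\pi/\ell$, we see that the law of $U^{0,y}$ tends to $Q$. Weak convergence to an atomless measure is uniform on arcs. So we can fix $\ell$, $R$ and a rational interval $J$ such that, for every $y\in J$:

- the law of $U^{0,y}$ is within $d$ of $Q$;
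- its spectral measure gives every arc of length $2s$ at most $1+\delta$ times the Lebesgue measure of that arc.

Let $\chi$ be the uniform law on $[-s,s]\times J$, and let $p_r$ be the density of $x+ry$ under $\chi$. Then $\sum_r\mathbb E|c_r|^2p_r\le1+\delta$.

*Alignment of the frequencies.* Partition $\mathbb C$ into finitely many small rational squares and one unbounded cell of small Gaussian measure. Call the cells $C_j$, and let $q_j>0$ be their measures under the standard complex Gaussian law. Put
$$h_n(x,y)=\sum_jq_j^{-2R}\prod_{|r|\le R}\mathbf 1_{\{A_n(x+ry)\in C_j\}},$$
and let $p_{r,n}$ be the density of $x+ry$ under $h_n\chi$.

Regard the signs as random for a moment. By Lindeberg's theorem, the values of $A_n$ at fixed points $\theta_a$ are asymptotically independent standard complex Gaussians, provided that the points $\pm\theta_a$ are all distinct. Hence, for almost all $(\theta,y,y')$,
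$$\begin{aligned}\mathbb Eh_n(\theta-ry,y)&\to\sum_jq_j^{-2R}q_j^{2R+1}=1,\\ \mathbb E\big[h_n(\theta-ry,y)h_n(\theta-ry',y')\big]&\to\sum_jq_j^{-4R}q_j^{4R+1}=1 .\end{aligned}$$
In the second line, the two progressions have only the point $\theta$ in common. Dominated convergence gives $\mathbb E\|p_{r,n}-p_r\|_2^2\to0$. The same computation with two independent pairs $(x,y)$ shows that the $\chi$-integral of the $j$-th term of $h_n$ tends to $q_j$ in mean square.

These convergences hold almost surely along a subsequence. There are only countably many choices of $s$, $J$, $R$ and the partition, so one null set serves for all of them. We fix $\varepsilon$ outside it and let $n$ run along the relevant subsequence.

Remove from $h_n\chi$ the points where $p_{r,n}(x+ry)>p_r(x+ry)+\delta$ for some $r$. The removed mass tends to zero. Normalize what remains to a probability $\chi_n$, and let $Q_n$ be the law of $\rho U^{x,y}$, with $(x,y)$ drawn independently from $\chi_n$. Since $\sum_r\mathbb E|c_r|^2\le4$, its spectral density is at most $\rho^2(1+o(1))(1+5\delta)$. So for large $n$ the law $Q_n$ belongs to $\mathscr M$, and it is within $2d$ of $Q$.

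We have
$$S_n(U^{x,y})=\sum_{|r|\le R}c_rA_n(x+ry)e^{irt}.$$
Under $\chi_n$, all the values $A_n(x+ry)$ lie in one cell, which is $C_j$ with probability $q_j+o(1)$. If this cell is a square with center $z_j$, the sum is within $2\,\mathrm{diam}(C_j)$ of $z_jF(t)$ in $L^2$. Also, $F(t)$ is independent of $(x,y)$.

For a fine enough partition and large $n$, the law of $S_n(U)$ under $Q_n$ is therefore as close as we wish to that of $NU_0$, where $N$ is an independent standard complex Gaussian. The characteristic function of $\mathrm{Re}(NU_0)$ is $\mathbb Ee^{-\lambda^2|U_0|^2/4}$. So $Q_n$ satisfies (16), and $\mathscr G_m$ is dense.

*Conclusion.* By Baire's theorem, there is an ergodic law in $\bigcap_m\mathscr G_m$ which also lies in the nonempty open set where $Var|U_0|>0$. Under it, $\mathrm{Re}\,U$ has a spectral density $g\le1/2$. Let $W$ be an independent centered Gaussian sequence with spectral density $1-g$. Then $V=\mathrm{Re}\,U+W$ is uncorrelated with unit variance. It is ergodic because $W$ is mixing.

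Along a subsequence, the characteristic function of $S_n(V)$ tends to $e^{-v\lambda^2/2}\,\mathbb Ee^{-\lambda^2|U_0|^2/4}$ for some $v\in[0,1]$. This law has a positive fourth cumulant, so it is not normal. $\square$

### 4.4 Proof of Theorem 4

We make the Fourier transform of the weights nearly constant on a sum of two Cantor sets. Related selection theorems for products of perfect sets are given in Laver (1984). We use the theorem of Hindman (1974): whenever the nonempty finite subsets of $\mathbb N$ are colored with finitely many colors, there are sets $E_1,E_2,\dots$ with $\max E_j<\min E_{j+1}$ whose finite unions all have the same color.

In this proof, $A_n$ and $S_n$ are formed with $w_{k,n}-1$ in place of $\varepsilon_k$. Put
$$d=\inf_{b\ge0}\ \max_{\lambda\in\{1,2\}}\big|(1+b\lambda^2)^{-1}-e^{-\kappa\lambda^2/4}\big| .$$
Then $d>0$, because $1+4b=(1+b)^4$ has no positive solution. Let $\rho=\min(1,d/7)$ and $M=3+\sqrt\kappa$.

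For a finite nonempty $E\subset\mathbb N$, put $x_E=\sum_{j\in E}4^{-j}$. By a diagonal argument, along some subsequence every $A_n(x_E)$ converges in $\mathbb C\cup\{\infty\}$. Partition this sphere into $B_0=\{|z|>M\}\cup\{\infty\}$ and finitely many cells of diameter at most $\rho$. Color $E$ by the cell containing the limit. Hindman's theorem gives a cell $B$ and numbers $x_j=x_{E_j}$ such that the limit lies in $B$ at every finite sum of distinct $x_j$. Note that $x_j>\sum_{l>j}x_l$.

We now choose a subsequence $y_0=x_1,y_1,\dots$ of $(x_j)$ and integers $n_0<n_1<\cdots$. Given $y_0,\dots,y_k$, take $n_k$ such that $A_{n_k}$ is within $\rho$ of $B$ at all nonempty sums of distinct terms among $y_0,\dots,y_k$. Then take $y_{k+1}$ so small that $A_{n_k}$ varies by at most $\rho$ on every interval of length $2y_{k+1}$. It follows that, for every $k$,
$$\mathrm{dist}\Big(A_{n_k}\Big(y_0+\sum_{j\ge1}b_jy_j\Big),B\Big)\le2\rho\qquad\text{for all }(b_j)\in\{0,1\}^{\mathbb N}. \tag{17}$$

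Let the $b_j$ be independent fair bits. Let $\sigma$ and $\sigma'$ be the laws of $y_0+\sum_{j\text{ even}}b_jy_j$ and $\sum_{j\text{ odd}}b_jy_j$, the sums being over $j\ge1$. Both are atomless. Let $G$ and $G'$ be independent stationary circular complex Gaussian sequences with these spectral measures, and put $V_k=\mathrm{Re}(G_kG_k')$.

A stationary Gaussian sequence with atomless spectrum is weakly mixing, so $V$ is weakly mixing. Also $\mathbb EV_1^2=1/2$, and for finitely many complex numbers $c_k$,
$$\mathbb E\Big(\mathrm{Re}\sum_kc_kG_kG'_k\Big)^2=\frac12\iint\Big|\sum_kc_ke^{ik(s+t)}\Big|^2d\sigma(s)\,d\sigma'(t). \tag{18}$$
Suppose that $S_n(V)\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,\kappa/2)$.

If $B=B_0$, then (17) and (18) give $Var\,S_{n_k}(V)\ge(1+\sqrt\kappa)^2/2$. But $S_n(V)$ is a centered Gaussian quadratic form, so its fourth moment is at most 15 times its squared variance. Convergence in distribution then forces the variances to converge to $\kappa/2$, which is a contradiction.

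Otherwise, take $z\in B$. By (17) and (18), $S_{n_k}(V)$ is within $3\rho$ of $\mathrm{Re}(zG_0G_0')$ in $L^2$. The latter has characteristic function $(1+|z|^2\lambda^2/4)^{-1}$. Letting $k\to\infty$, we get
$$\big|(1+|z|^2\lambda^2/4)^{-1}-e^{-\kappa\lambda^2/4}\big|\le6\rho<d\qquad\text{for }\lambda=1,2,$$
which contradicts the definition of $d$. $\square$
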